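# A Converse Convolution Theorem for Manifold-Valued Data: Equivariant Contractions on Analytic Hadamard Manifolds Are Limits of Gated ManifoldNets

Claude

*Autonomous unpublished manuscript*

**Abstract**—A linear shift-equivariant operator has to be a convolution. Manifold-valued data admit no linearity, and the ManifoldNet replaces convolution by the weighted Fréchet mean (wFM) because it is equivariant and contractive. We prove the converse. Consider a continuous layer that is defined on every real-analytic Hadamard manifold and commutes with the distance-preserving maps between them. It satisfies the contraction inequality if and only if it is a locally uniform limit of *gated* ManifoldNets, in which the invariant last layer supplies the weights of one final wFM. The gate can be removed exactly when the layer acts on product manifolds factor by factor. Uniform continuity on each manifold already implies the contraction inequality, so nonnegative weights are forced. A corresponding theorem holds for layers defined on all convex domains, with curvature of either sign. If a layer is defined globally on all compact symmetric spaces, and is equivariant, factorwise and Lipschitz with one constant, then it is a finite composition of geodesic reflections. Finally, the ManifoldNet classifier approximates all continuous isometry invariants of a Hadamard manifold, for all window sizes, exactly when the manifold is euclidean, real hyperbolic or complex hyperbolic. On $\mathrm{SPD}(n)$ it does so on an open set of full measure once the window has three points.

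**Index Terms**—Weighted Fréchet mean, equivariance, contraction, Hadamard manifolds, symmetric spaces

## 1 Introduction

Convolutional networks rest on a uniqueness theorem: once a layer is required to be linear and to commute with shifts, only its kernel remains to be chosen. Geometric deep learning has sought such theorems for two kinds of data, (i) functions defined on a manifold and (ii) images whose values lie on a manifold. This paper concerns the second kind. Examples are fields of symmetric positive definite (SPD) matrices, directions and subspaces.

For the first kind the theory is well developed. In [2], [3], [4], linear equivariant maps on homogeneous spaces are shown to be generalized convolutions. In [5], the authors classify nonlinear operators that commute with diffeomorphisms of the domain. All of these works use the vector space structure of the values.

For the second kind, Chakraborty, Bouza, Manton and Vemuri [1] introduced the ManifoldNet. It slides a wFM with nonnegative weights over the image and ends with a layer of invariant distances. They justify the wFM by its equivariance and by a contraction inequality, and they leave data outside the convexity radius for future work. Later constructions include tangent-space convolutions with signed weights [6], universal approximators that pass through tangent spaces [7], and 1-Lipschitz layers on Hadamard manifolds [8]. These works supply examples of layers, but do not determine which layers are possible.

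The closest classification results that we know concern special geometries. In [9], orthogonally equivariant functions of vectors are written as sums with invariant coefficients. In [10], the two-variable matrix geometric means are characterized through direct sums, tensor products and the arithmetic-geometric mean inequality. In [11], B-series are characterized as the numerical methods that commute with affine maps between spaces of *all* dimensions. From [11] we borrow the idea of treating an operation on many spaces as a single object. This suits the ManifoldNet, since one set of weights defines a network on every manifold. It is a stronger requirement than equivariance on one manifold, and Section 3.3 shows that the latter is not enough.

The contributions are as follows.

(i) On analytic Hadamard manifolds, the equivariant contractive layers are exactly the limits of gated ManifoldNets. The factorwise ones are exactly the limits of ordinary ManifoldNets (Theorem 1).

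(ii) In that setting, uniform continuity implies contraction (Proposition 1), and every equivariant 1-Lipschitz layer has a data-independent weight vector (Proposition 4).

(iii) For layers defined on all convex manifolds, equivariance alone gives the conclusions of (i) (Theorem 2).

(iv) The equivariant, factorwise, uniformly Lipschitz layers on compact symmetric spaces are exactly the reflection words (Theorem 3).

(v) We determine the Hadamard manifolds on which the ManifoldNet classifier is universal (Theorem 4).

## 2 Equivariant Layers for Manifold-Valued Data

Section 2.1 states the converse. Its proof has three parts: (a) the output of a layer lies in the closed convex hull of its inputs (Section 2.2), (b) the invariant last layer determines that hull (Section 2.3), and (c) these two facts produce a network (Section 2.4). Section 2.5 treats compact spaces.

### 2.1 Layers, Networks and the Converse

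Fix a window size $N$. We write $X=(X_1,\dots,X_N)$ and give $M^N$ the metric $\max_i d(X_i,Y_i)$. Manifolds are connected and have no boundary, and a point counts as a manifold. An *embedding* always means a totally geodesic isometric embedding. The isometry group of $M$ is $I(M)$.

**Definition 1 (Convex manifold).** *A Riemannian manifold $M$, possibly incomplete, is convex if:*

1. *any $x,y\in M$ are joined by exactly one geodesic $\Gamma_x^y:[0,1]\to M$, which is minimizing and depends smoothly on $(x,y)$;*
2. *some continuous convex function $\Psi\ge0$ on $M\times M$ vanishes exactly on the diagonal.*

Let $\mathcal C$ be the class of convex manifolds. It is closed under products and under passing to geodesically convex submanifolds. The embeddings between its members are the distance-preserving maps.

The class $\mathcal C$ contains the open balls of radius less than $\frac12\min\{\mathrm{inj},\pi/\sqrt\kappa\}$ in a complete manifold of curvature at most $\kappa$. For these, $\Psi$ was constructed by Kendall [12]. With $\Psi=d$, it also contains the *Hadamard manifolds*, which are complete, simply connected and nonpositively curved. Let $\mathcal H$ be the class of real-analytic Hadamard manifolds. It includes euclidean spaces, hyperbolic spaces and $\mathrm{SPD}(n)$ with the $\mathrm{GL}(n)$-invariant metric.

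**Definition 2 (Layer).** *A layer $F$ on a class of manifolds assigns a continuous map $F_M:M^N\to M$ to each member $M$. It is*

- *equivariant if $F_{M'}(\phi X)=\phi F_M(X)$ for every embedding $\phi:M\to M'$ between members;*
- *contractive if $d(F(X),F(Y))\le\max_{i,j}d(X_i,Y_j)$ for all $X,Y\in M^N$;*
- *factorwise if $F_{M\times M'}=F_M\times F_{M'}$.*

The second condition is the inequality of [1, Proposition 2] with constant $1$. It is weaker than being 1-Lipschitz. Embedding a point shows that an equivariant layer satisfies $F(p,\dots,p)=p$.

In [1], the wFM of $Z_1,\dots,Z_m$ with positive weights summing to one is computed as the last term of the recursion
$$\mu_1=Z_1,\qquad \mu_j=\Gamma_{\mu_{j-1}}^{Z_j}\Big(\frac{w_j}{w_1+\dots+w_j}\Big).\tag{1}$$
This leads to the following definition.

**Definition 3 (Networks).** *The ManifoldNets are the smallest family of layers on $\mathcal C$ that contains each $X\mapsto X_i$ and, with $G$ and $H$, contains $X\mapsto\Gamma_{G(X)}^{H(X)}(t)$ for each $t\in[0,1]$. For a ManifoldNet $G$ put*
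$$r_G(X)=d(X_1,G(X)).$$
*A classifier is a map $h(r_{H_1},\dots,r_{H_l})$, where the $H_j$ are ManifoldNets and $h$ is a fully connected ReLU network. A gated ManifoldNet applies (1) to ManifoldNet channels $G_1(X),\dots,G_m(X)$, with weights given by the softmax of a classifier.*

The last layer of [1] measures distances from the mean of the channels, rather than from $X_1$. Repeating the channel $X_1$ many times brings that mean uniformly close to $X_1$ on compact sets. Hence every approximation below is also achieved with that last layer.

We call $F$ a *limit* of a family of layers if, for any $\varepsilon>0$ and finitely many compact sets $K_a\subset M_a^N$, one member of the family is within $\varepsilon$ of $F$ on every $K_a$.

Let $\operatorname{conv}X$ be the smallest convex set containing the $X_i$. By Definition 3,
$$\operatorname{conv}X=\{G(X):G\text{ a ManifoldNet}\}.\tag{2}$$

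**Theorem 1.** *For a layer $F$ on $\mathcal H$, the following are equivalent.*

*(a) $F$ is equivariant and contractive.*

*(b) $F$ is equivariant and $F(X)\in\overline{\operatorname{conv}}\,X$ for all $X$.*

*(c) $F$ is a limit of gated ManifoldNets.*

*These conditions hold whenever $F$ is equivariant and each $F_M$ is uniformly continuous. Moreover, $F$ is a limit of ManifoldNets if and only if it is equivariant, contractive and factorwise.*

**Theorem 2.** *A layer on $\mathcal C$ is a limit of gated ManifoldNets if and only if it is equivariant. It is a limit of ManifoldNets if and only if it is equivariant and factorwise.*

Theorem 2 needs no contraction hypothesis because a layer on $\mathcal C$ must also operate inside every convex subdomain. On $\mathcal H$ the hypothesis is needed, as geodesic extrapolation shows.

The exact wFM on $\mathcal H$ is equivariant, factorwise and 1-Lipschitz [13], and $\Gamma_x^y(t)$ is an exact wFM of two points. So Theorem 1 is unchanged if (1) is replaced by the exact mean.

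### 2.2 Contraction Forces Convexity

*Why Nonnegative Weights?* Write the hyperbolic plane as $ds^2+e^{2s}dt^2$. Suppose an $L$-Lipschitz map acts as $\sum w_is_i$ on each geodesic $t=\text{const}$. Varying $t$ moves the inputs at speeds $e^{s_i}$ and the output at speed $e^{\sum w_is_i}$. Thus $\sum w_is_i\le\max s_i+\log L$ for all $s$, which forces $w_i\ge0$.

We extend this observation by building a manifold around an arbitrary convex function. Two known facts are used.

- *Warped products* [14]. If $B$ is a Hadamard manifold with metric $g$, and $f>0$ is smooth and convex on $B$, then $g+f^2dt^2$ makes $B\times\mathbf R$ a Hadamard manifold. We denote it by $B\times_f\mathbf R$. Each map $x\mapsto(x,t)$ is an embedding.
- *Smoothing.* A continuous function whose second derivative along unit speed geodesics is bounded below by a positive constant, in the weak sense, is a uniform limit of smooth functions with positive definite Hessian [15]. On an analytic manifold these may be taken analytic, since analytic functions are dense in the strong $C^2$ topology [16, Ch. 2].

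**Proposition 1.** *Let $F$ be an equivariant layer on $\mathcal H$. If $F$ is contractive, or if each $F_M$ is uniformly continuous, then $F(X)\in\overline{\operatorname{conv}}\,X$ for all $X$.*

*Proof.* Let $C=\overline{\operatorname{conv}}\,X\subset M$. It is compact, because closed balls are convex. Suppose $y=F(X)\notin C$. For small $\eta>0$, the function
$$d(\cdot,C)+\eta\,d(\cdot,X_1)^2-\tfrac12d(y,C)$$
is negative on $C$ and positive at $y$. Its second derivative along unit speed geodesics is at least $2\eta$. Smoothing gives an analytic convex function $\psi$ and constants $a,r>0$ with
$$\psi\le-a\ \text{ on }C,\qquad \psi\ge a\ \text{ on }B(y,r).$$

*The contractive case.* For $\lambda,R>0$, put $f=1+e^{\lambda\psi}$ and $p=(X_1,R)\in M\times_f\mathbf R$. This manifold belongs to $\mathcal H$. Let $D=\operatorname{diam}C$. The curve $s\mapsto(\Gamma_{X_i}^{X_1}(s),sR)$ shows that
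$$d((X_i,0),p)\le\sqrt{D^2+(1+e^{-\lambda a})^2R^2}.\tag{3}$$
Choose first $R$ and then $\lambda$ so large that the right side is below $R+r/2$.

By the Cauchy–Schwarz inequality, every curve $(x,t)$ has speed
$$\sqrt{|x'|^2+f^2t'^2}\ \ge\ |t'|+\sqrt{1-f^{-2}}\,|x'|.$$
On a curve from $(y,0)$ to $p$, the point $x$ must leave $B(y,r)$, where $f\ge2$. Therefore
$$d((y,0),p)\ge R+\tfrac{\sqrt3}{2}\,r.\tag{4}$$
By equivariance, $F$ sends $((X_i,0))_i$ to $(y,0)$ and $(p,\dots,p)$ to $p$. So (3) and (4) contradict contraction.

*The uniformly continuous case.* On $M\times\mathbf R$ put
$$f(x,s)=\psi(x)+\sqrt{\psi(x)^2+e^{-2s}}.$$
The function $u+\sqrt{u^2+e^{-2s}}$ is positive, convex in $(u,s)$ and increasing in $u$. Hence $f$ is positive, analytic and convex, and $M'=(M\times\mathbf R)\times_f\mathbf R$ belongs to $\mathcal H$.

Embed $M$ in $M'$ by $x\mapsto(x,s,0)$ and by $x\mapsto(x,s,1)$. Since $f(X_i,s)\le e^{-s}$, the two images of $X$ are within $e^{-s}$ of each other. Their outputs are $(y,s,0)$ and $(y,s,1)$. A curve joining these points either leaves $B(y,r)$ in its first coordinate or stays where $f\ge2a$. Its length is therefore at least $\min\{r,2a\}$. Letting $s\to\infty$ contradicts the uniform continuity of $F_{M'}$. □

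*Take-Home Message.* A point outside the closed hull can be cut off from the data by a ball, after one dimension is added to the manifold. For this reason the convexity constraint of [1] is unavoidable.

### 2.3 The Invariant Last Layer Determines the Hull

For $M\in\mathcal C$ and $X\in M^N$, put
$$p=X_1,\qquad V=\operatorname{span}\,\log_p(\operatorname{conv}X),\qquad \Sigma(X)=\{x\in M:\log_px\in V\}.$$
The map $\log_p$ is a diffeomorphism onto an open set, so $\Sigma=\Sigma(X)$ is a submanifold containing $\operatorname{conv}X$. Let $\Sigma^\circ=\Sigma^\circ(X)$ be the interior of $\operatorname{conv}X$ in $\Sigma$. The next lemma is a version of the Cheeger–Gromoll description of convex sets [17].

**Lemma 1.** *$\Sigma^\circ$ is convex and dense in $\operatorname{conv}X$. If $M\in\mathcal H$, then $\Sigma$ is totally geodesic and belongs to $\mathcal H$.*

*Proof.* Choose $a_1,\dots,a_k\in\operatorname{conv}X$ whose logarithms form a basis of $V$. Starting from $p$, move the fraction $t_1$ of the way to $a_1$, then the fraction $t_2$ of the way to $a_2$, and so on. This defines a smooth map $[0,1]^k\to\Sigma$ with image in $\operatorname{conv}X$. Its differential at $0$ is $t\mapsto\sum t_j\log_pa_j$. The differential is therefore invertible at nearby interior points, so $\Sigma^\circ\neq\emptyset$.

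For $b\in\operatorname{conv}X$ and $0\le t<1$, the map
$$a\mapsto\Gamma_a^b(t)=\exp_b((1-t)\log_ba)$$
is a continuous injection of $\Sigma^\circ$ into $\operatorname{conv}X\subset\Sigma$. By invariance of domain its image lies in $\Sigma^\circ$. This proves convexity, and letting $t\to1$ proves density.

If $M\in\mathcal H$, the component of $\log_p\Gamma_a^b(t)$ orthogonal to $V$ is analytic on $\Sigma\times\Sigma\times\mathbf R$. It vanishes on the open set $\Sigma^\circ\times\Sigma^\circ\times(0,1)$, and hence everywhere. So $\Sigma$ is a closed, convex, analytic submanifold. □

Call $X\in M^N$ and $Y\in M'^N$ *indistinguishable* if $r_G(X)=r_G(Y)$ for every ManifoldNet $G$.

**Proposition 2.** *Let $M,M'\in\mathcal C$, and let $X,Y$ be indistinguishable. Then $\phi:G(X)\mapsto G(Y)$ is a well-defined continuous map on $\operatorname{conv}X$, and its restriction to $\Sigma^\circ(X)$ is an embedding into $M'$. If $M,M'\in\mathcal H$, then $\phi$ extends to an isometry $\Sigma(X)\to\Sigma(Y)$.*

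*Proof.* Put $p=X_1$, $q=Y_1$, $u_G=\log_pG(X)$ and $v_G=\log_qG(Y)$. The midpoint of $\Gamma_p^{G(X)}(t)$ and $\Gamma_p^{H(X)}(t)$ is the output of a ManifoldNet. Its distance from $p$ is $\frac t2|u_G+u_H|+o(t)$ as $t\to0$. Hence $|u_G+u_H|=|v_G+v_H|$ for all $G,H$. By polarization there is a linear isometry $T$ between the spans with $Tu_G=v_G$.

The map $\phi=\exp_q\circ\,T\circ\log_p$ is smooth and injective on a neighborhood of $\operatorname{conv}X$ in $\Sigma(X)$, and it sends $G(X)$ to $G(Y)$. By (2) and Definition 3, it takes the geodesics of $\Sigma^\circ$ to geodesics, preserving their parameters. So $d\phi$ is parallel on $\Sigma^\circ$, and its singular values are constant there. They all equal $1$, because $p$ lies in the closure of $\Sigma^\circ$ and $d\phi_p=T$.

In the analytic case $\phi$ is an analytic diffeomorphism $\Sigma(X)\to\Sigma(Y)$. It is isometric on the open set $\Sigma^\circ$, and hence everywhere. □

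*Take-Home Message.* The distances from one point to the channels of deep networks determine the convex hull of the data, with the data marked on it, up to isometry.

### 2.4 From the Hull to a Network

We need two elementary facts. First, induction on (1) gives, for every convex $\psi$,
$$\psi(\mu_m)\le\sum_jw_j\psi(Z_j).\tag{5}$$

Second, let $K'$ be a compact subset of a convex manifold. For each $\varepsilon>0$ there is $\eta>0$ such that
$$y\in K',\ \ \Psi(y,z)<\eta\quad\Longrightarrow\quad d(y,z)<\varepsilon.\tag{6}$$
Indeed, for small $\varepsilon$ the pairs with $y\in K'$ and $d(y,z)=\varepsilon$ form a compact set on which $\Psi>0$. Also, $\Psi(y,\cdot)$ is nondecreasing along geodesics from $y$.

**Proposition 3.** *Let $K$ be a finite disjoint union of compact sets $K_a\subset M_a^N$ with $M_a\in\mathcal C$. Let $F$ be continuous on $K$, with $F(X)\in\overline{\operatorname{conv}}\,X$. Suppose that, for every ManifoldNet $G$, the error*
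$$e_G(X)=d(F(X),G(X))$$
*takes equal values at indistinguishable tuples. Then $F$ is a uniform limit on $K$ of gated ManifoldNets.*

*Proof.* Given $\varepsilon$, take $\eta$ from (6) with $K'=F(K)$. Choose $\delta>0$ such that $\Psi(y,z)<\eta/2$ whenever $y\in K'$ and $d(y,z)\le4\delta$. By (2) and compactness, there are $G_1,\dots,G_m$ with $\min_je_{G_j}<\delta$ on $K$.

Each $e_{G_j}$ is constant on the joint level sets of the functions $r_H$. By the Stone–Weierstrass theorem it is a uniform limit of polynomials in these functions. ReLU networks approximate continuous functions on compact sets [18]. So some classifier $(h_1,\dots,h_m)$ satisfies $|h_j-e_{G_j}|<\delta$ on $K$.

Take $w=\operatorname{softmax}(-\beta h)$. If $e_{G_j}(X)>4\delta$, then $h_j(X)>3\delta$, while $\min_lh_l(X)<2\delta$. In that case $w_j\le e^{-\beta\delta}$. Let $B$ bound all the $\Psi(F(X),G_j(X))$ on $K$. By (5), the gated output $\mu_m$ satisfies
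$$\Psi(F(X),\mu_m)\le\eta/2+mBe^{-\beta\delta}.$$
For large $\beta$ this is below $\eta$, and (6) finishes the proof. □

*Proof of Theorems 1 and 2.* Gated ManifoldNets are equivariant and take values in $\operatorname{conv}X$. ManifoldNets are also factorwise. These properties pass to limits. On a Hadamard manifold the distance is convex in each argument, so a layer with values in the closed hull is contractive. This proves (c)⇒(b)⇒(a) and all the "only if" statements.

Conversely, let $F$ be equivariant. On $\mathcal H$, assume also that it is contractive or that each $F_M$ is uniformly continuous.

*The hull.* On $\mathcal H$, Proposition 1 gives $F(X)\in\overline{\operatorname{conv}}\,X$. On $\mathcal C$, the submanifold $\Sigma^\circ(X)$ belongs to the class, so $F$ maps tuples of its points into it. Such tuples accumulate at $X$ by Lemma 1, and continuity gives the same conclusion.

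*The gate.* Let $X,Y$ be indistinguishable, and take $\phi$ from Proposition 2. On $\mathcal H$, the manifold $\Sigma(X)$ embeds in both $M$ and $M'$. Thus $e_G(X)$ and $e_G(Y)$ both equal the error computed in $\Sigma(X)$. On $\mathcal C$, the same argument gives $e_G(X')=e_G(\phi X')$ for tuples $X'$ in $\Sigma^\circ(X)$, and we let $X'\to X$. By Proposition 3, $F$ is a limit of gated ManifoldNets.

*Removing the gate.* Suppose $F$ is also factorwise. We use the product argument of universal algebra [19]. Given tuples $X^a\in M_a^N$ for $1\le a\le k$, combine them into one tuple $X$ in $M_1\times\dots\times M_k$. Then
$$(F(X^a))_a=F(X)\in\overline{\operatorname{conv}}\,X.$$
By (2), a single ManifoldNet approximates $F$ at all the $X^a$, to any accuracy.

Now let $K$ be a finite union of compact sets of inputs, and let $K'$ be a compact neighborhood of $F(K)$. Given $\varepsilon$, take $\eta$ from (6). Choose finitely many $X^a\in K$ such that each $X\in K$ has an $X^a$ in the same manifold with
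$$d(F(X^a),F(X))<\varepsilon,\qquad \max_i\Psi(X_i^a,X_i)<\eta.$$
Choose a ManifoldNet $G$ with $G(X^a)\in K'$ and $d(G(X^a),F(X^a))<\varepsilon$ for all $a$. The set $\{\Psi<\eta\}$ is convex, so it contains $(G(X^a),G(X))$. By (6) and the triangle inequality, $d(G(X),F(X))<3\varepsilon$. □

The statement about ungated ManifoldNets did not use analyticity. It holds, with the same proof, on the class of all smooth Hadamard manifolds.

*How Much Can a Gate Do?* If the layer is 1-Lipschitz, a gate cannot change the overall weight given to an input.

**Proposition 4.** *Let $F$ be an equivariant 1-Lipschitz layer on $\mathcal H$. There is one probability vector $w$ such that $\psi(F(X))\le\sum_iw_i\psi(X_i)$ for every $M\in\mathcal H$, every convex function $\psi$ on $M$ and every $X$.*

*Proof.* Work on $M\times\mathbf R^2$. For a unit vector $v\in\mathbf R^2$, let $h_v$ be the $v$-coordinate of the output. Where $F$ is differentiable, the Lipschitz bound and translation equivariance give
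$$\sum_i|\nabla_ih_v|\le1,\qquad\sum_i\langle\nabla_ih_v,v\rangle=1.$$
Hence $\nabla_ih_v=w_iv$, with $w_i\ge0$ and $\sum w_i=1$. Since $\nabla_ih_v$ is linear in $v$, the number $w_i$ does not depend on $v$.

It follows that $h_{e_1}$ depends only on the first euclidean coordinates of the inputs, and $h_{e_2}$ only on the second. Both have partial derivatives $w_i$ almost everywhere, so the $w_i$ are constant. Since $F$ fixes constant tuples, its euclidean component is the $w$-weighted sum. Restricting to $\{x\}\times\mathbf R^2$ shows that $w$ does not depend on $M$.

For $\delta>0$, the points $(X_i,\delta\psi(X_i),0)$ lie in the closed convex set $\{(x,s,s'):\delta\psi(x)\le s\}$. By Proposition 1 their output lies there too. Its $M$-component $y_\delta$ thus satisfies $\psi(y_\delta)\le\sum w_i\psi(X_i)$. As $\delta\to0$, we have $y_\delta\to F_M(X)$. □

Suppose now that a layer on $\mathcal H$ is equivariant, factorwise and uniformly continuous on each manifold. By Theorem 1 it is a limit of ManifoldNets, and so is 1-Lipschitz. Proposition 4, applied to $\psi=d$ on $M\times M$, then gives
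$$d(F(X),F(Y))\le\sum_iw_i\,d(X_i,Y_i).$$

*Take-Home Message.* The wFM layer and the invariant last layer generate every equivariant contraction on $\mathcal H$. For factorwise layers, depth alone suffices.

### 2.5 Beyond the Convexity Radius

On a whole sphere $\mathbf S^n$ with $n\ge2$, contraction is too much to ask. Let $F$ be continuous and contractive, with $F(p,\dots,p)=p$. Comparing $X$ with the constant tuple at $-F(X)$ shows that $F(X)$ is one of the $X_i$. Tuples of distinct points form a connected dense set, so $F$ always returns the same input. We therefore allow an arbitrary Lipschitz constant.

Let $\mathcal K$ be the class of compact Riemannian symmetric spaces [20]. It contains the spheres, the Grassmannians and the rotation groups. Let $s_x$ be the geodesic reflection at $x$. A *reflection word* is a layer
$$X\mapsto s_{X_{j_1}}\circ\dots\circ s_{X_{j_k}}(X_{j_{k+1}}),\qquad k\ge0.\tag{7}$$

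**Theorem 3.** *A layer on $\mathcal K$ is equivariant, factorwise and Lipschitz with a constant $L$ independent of the manifold if and only if it is a reflection word. The word can be chosen with $2k+1\le L^2$.*

The proof passes through operations on unitary matrices that respect direct sums and tensor products. Chu [21] studied such operations, and Thom [22] showed that continuous ones need not be group words. We show that a uniform Lipschitz bound forces them to be words. The integers $c_a$ in Step 2 play the role of Fox derivatives [23]. Step 3 uses approximation by finite representations, in the spirit of [24].

*Proof.* Reflection words are equivariant and factorwise. Let $\gamma$ be a geodesic starting at $x$. The isometries $s_{\gamma(t)}s_x$ form a one-parameter group. Its Killing field has norm $2|\gamma'|$ and zero covariant derivative at $x$. The curvature is parallel and nonnegative, so along any geodesic from $x$ this field has components proportional to $\cos(\sqrt\lambda\,t)$ in a parallel orthonormal frame. Its norm is thus at most $2|\gamma'|$ everywhere. Hence
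$$d(s_xy,s_{x'}y')\le2d(x,x')+d(y,y'),$$
and (7) is $(2k+1)$-Lipschitz.

Conversely, let $F$ have the three properties.

*Step 1: Intertwiners.* Call a smooth map *affine* if it takes parametrized geodesics to geodesics. The graph of an affine map between members of $\mathcal K$ is a compact totally geodesic submanifold of their product, and so belongs to $\mathcal K$. The layer preserves this graph and acts factorwise. Therefore $F$ commutes with all affine maps.

Give $\mathrm U(n)$ the metric $\operatorname{Re}\operatorname{tr}\xi\eta^*$. Its distance dominates the Frobenius distance $\|\cdot\|$. Left and right translations, inversion, $\oplus$ and $\otimes$ are affine, so $F$ respects them. Consequently, for any matrix $T$,
$$TU_i=U_i'T\ \text{ for all }i\quad\Longrightarrow\quad TF(U)=F(U')T.\tag{8}$$
Indeed, the commutant of the matrices $U_i\oplus U_i'$ is a $*$-algebra, and so is spanned by its unitaries. Each of these commutes with $F(U)\oplus F(U')$. The commutant contains the matrix whose only nonzero block is $T$, in the lower left corner.

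*Step 2: Finite groups.* Let $g_1,\dots,g_N$ be unitary matrices generating a finite group $Q$. Its Cayley graph has an edge $a=(i,x)$ from $x$ to $g_ix$. Assign a unit complex number $z_a$ to each edge, and define unitaries on $\mathbf C^Q$ by
$$U_i(z)\delta_x=z_{i,x}\,\delta_{g_ix}.$$
Put $\xi(z)=F(U(z))\delta_1$. The map $\Delta:\delta_x\mapsto\delta_x\otimes\delta_x$ intertwines $U(zz')$ with $U(z)\otimes U(z')$. By (8),
$$\Delta\xi(zz')=\xi(z)\otimes\xi(z').$$
So all the unit vectors $\xi(z)$ are supported at one element $q\in Q$, and their coefficient there is a continuous character of the torus. That is,
$$\xi(z)=\Big(\prod_az_a^{c_a}\Big)\delta_q,\qquad c_a\in\mathbf Z.\tag{9}$$

The edges with $c_a\ne0$, taken without orientation, connect $1$ to $q$. Otherwise, let $D$ be the diagonal matrix equal to $-1$ on the component of $1$ and to $+1$ elsewhere. Then $DU(\mathbf 1)D=U(z)$, with $z_a=1$ whenever $c_a\neq0$. Equation (9) gives $\xi(z)=\delta_q$, whereas conjugation by $D$ gives $\xi(z)=-\delta_q$.

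Now take $z_a=e^{\sqrt{-1}\,tc_a}$. Each input moves with speed at most $|c|=(\sum c_a^2)^{1/2}$. By (9), one entry of the output moves with speed $|c|^2$. Hence $|c|\le L$, and at most $L^2$ edges have $c_a\ne0$. It follows that $q=\omega(g)$ for a group word $\omega$ of length at most $L^2$. For each vector $v$, the map $\delta_x\mapsto xv$ intertwines $U(\mathbf 1)$ with $g$. By (8), $F(g)=q=\omega(g)$.

One such word works for all tuples that generate finite groups. If each of the finitely many candidates failed on some tuple, all would fail on the direct sum of those tuples, which again generates a finite group. Fix this word $\omega$.

*Step 3: All unitary tuples.* Let $U\in\mathrm U(n)^N$. For each $m$, choose unit vectors $p_1,\dots,p_m\in\mathbf C^n$ so that their empirical measures converge to the uniform measure as $m\to\infty$. The points $U_ip_j$ have the same limit distribution. So the quadratic transport distance between the two empirical measures tends to zero. An optimal coupling can be taken to be a permutation $\sigma_i$, which gives
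$$\frac1m\sum_j|U_ip_j-p_{\sigma_i(j)}|^2\to0.$$

Let $P_i$ be the permutation matrix of $\sigma_i$, and put $J_0v=\sqrt{n/m}\,(p_j^*v)_j$. Then $J_0^*J_0\to I$ and $\|P_iJ_0-J_0U_i\|\to0$. The isometry $J=J_0(J_0^*J_0)^{-1/2}$ therefore satisfies $\|P_iJ-JU_i\|\to0$.

The orthonormal $n$-frames $P_iJ$ and $JU_i$ lie in a common subspace of dimension $2n$. The group $\mathrm U(2n)$ acts transitively on such frames, with open orbit maps. So there are $R_i\in\mathrm U(m)$, acting only on that subspace, with $R_iP_iJ=JU_i$ and $d(R_i,I)\to0$.

Put $P_i'=R_iP_i$. Then $J$ intertwines $U$ with $P'$, and $F(P)=\omega(P)$ by Step 2. Hence
$$\|F(U)-\omega(U)\|\le\|F(P')-\omega(P')\|\le(L+L^2)\max_id(P_i',P_i)\to0.$$

*Step 4: The form of the word.* Free groups are residually finite, so identities valid in all $\mathrm U(n)$ hold in the free group. Equivariance under right translation gives
$$\omega(x)=\omega(x_1x_1^{-1},\dots,x_Nx_1^{-1})\,x_1.$$
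The exponents on the right alternate as $+,-,\dots,+$, and cancellation preserves this pattern. So the reduced form of $\omega$ is $x_{j_1}x_{j_2}^{-1}\cdots x_{j_{2k+1}}$, with $2k+1\le L^2$. Equivariance under inversion makes the index sequence a palindrome. Since $s_a(b)=ab^{-1}a$ in $\mathrm U(n)$, the word $\omega$ is the reflection word $W$ in (7).

*Step 5: All of $\mathcal K$.* Let $M\in\mathcal K$, and let $\rho$ be a faithful unitary representation of the compact Lie group $I(M)$. The map $x\mapsto\rho(s_x)$ sends each nonconstant geodesic to a translate of a nontrivial one-parameter group. It is therefore an affine immersion. By Steps 1–4, $F(X)$ and $W(X)$ have the same image under it. An immersion is locally injective, so the set $\{F=W\}$ is open and closed in $M^N$. This set contains the constant tuples, and hence is all of $M^N$. □

*Take-Home Message.* The layers in Theorem 3 have no continuous parameters. A global layer with real trainable weights must give up one of the three hypotheses.

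## 3 Architecture

### 3.1 ManifoldConv and ManifoldFC

Let $\Omega$ be a finite periodic grid. An operator $T$ on images $f:\Omega\to M$ that commutes with shifts has the form
$$(Tf)(y)=F\big((f(y+x))_{x\in\Omega}\big).$$
Evaluating a ManifoldNet on every window gives a multi-channel stack of ManifoldConv layers, with one channel for each intermediate point and with zero weights allowed. Theorem 1 thus yields the analog of the classical convolution theorem. *A continuous shift-equivariant operator defined for all $M\in\mathcal H$ is a limit of ManifoldConv stacks exactly when its window map $F$ is equivariant, contractive and factorwise.*

We turn to classification on one fixed manifold. Call the classifiers *universal* on a subset of $M^N$ if they approximate every continuous $I(M)$-invariant real function on $M^N$, uniformly on compact parts of that subset. The orbits of $I(M)$ are closed, so distances to orbits are invariant functions that separate them. By the Stone–Weierstrass theorem and [18], universality holds exactly when indistinguishable tuples in the subset lie in one orbit.

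**Theorem 4.** *Let $M$ be a Hadamard manifold. The classifiers are universal on $M^N$ for every $N$ if and only if $M$ is, up to scale, a euclidean, real hyperbolic or complex hyperbolic space.*

*Proof.* For $N=2$, every $r_G$ is a multiple of $d(X_1,X_2)$. Universality then makes $M$ two-point homogeneous. By the classification of such spaces [25], $M$ is euclidean or is a hyperbolic space over the reals, complex numbers, quaternions or octonions. In particular $M\in\mathcal H$.

Every complete totally geodesic submanifold is $\Sigma(X)$ for some tuple $X$ of suitable length. An isometry defined on $\Sigma(X)$ is determined by its values at $X$. By Proposition 2, universality for all $N$ is therefore equivalent to the following property: every isometry between complete totally geodesic submanifolds extends to $M$.

This property is clear for euclidean space. In real and complex hyperbolic space, each such submanifold is congruent to a standard real or complex hyperbolic subspace [26]. The standard subspaces are pairwise non-isometric, since a complex line and a real plane have different curvatures. Their isometries extend by block matrices and complex conjugation. So the property holds.

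In the remaining spaces, of dimension $n\ge2$ over the quaternions or $2$ over the octonions, take a line $\ell$ over that algebra. It is a real hyperbolic space of dimension $4$ or $8$. The full isotropy group at a point of $\ell$ is $\mathrm{Sp}(n)\mathrm{Sp}(1)$ or $\mathrm{Spin}(9)$ [25]. The subgroup preserving $\ell$ is $(\mathrm{Sp}(1)\times\mathrm{Sp}(n-1))\mathrm{Sp}(1)$ or $\mathrm{Spin}(8)$, which is connected. Hence a hyperplane reflection of $\ell$, which reverses orientation, does not extend. □

### 3.2 Higher Rank Example: $M=\mathrm{SPD}(n)$

For $n\ge2$, Theorem 4 shows that the classifiers miss some invariants of SPD data. Once $N\ge3$, the loss is confined to a null set.

By a congruence, normalize $X_1=I$ and $U=\log X_2=\operatorname{diag}(u_1,\dots,u_n)$. Call $X$ *generic* if

- $\operatorname{tr}U\neq0$;
- the numbers $|u_a-u_b|$, $a<b$, are nonzero and distinct;
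- $\log X_3$ has no zero entry off the diagonal.

Generic tuples form an open set of full measure.

**Proposition 5.** *For $N\ge3$, the classifiers are universal on the generic tuples of $\mathrm{SPD}(n)$.*

*Proof.* The tangent space $V$ of $\Sigma(X)$ at $I$ is closed under $[\cdot,[\cdot,\cdot]]$ [20], and contains $U$ and $\log X_3$. The operator $[U,[U,\cdot]]$ kills diagonal matrices. It multiplies the matrices $S_{ab}=E_{ab}+E_{ba}$ by the distinct positive numbers $(u_a-u_b)^2$. Applying polynomials in this operator to $\log X_3$ shows that every $S_{ab}$ lies in $V$. So does
$$[S_{ab},[S_{ab},U]]=2(u_a-u_b)(E_{aa}-E_{bb}).$$
Together with $U$, these span all symmetric matrices. Thus $\Sigma(X)=\mathrm{SPD}(n)$, and the isometry of Proposition 2 is global. □

By Proposition 3, every continuous $I(M)$-equivariant map on $\mathrm{SPD}(n)^N$ with values in the closed hull is then a limit of gated ManifoldNets on compact sets of generic tuples.

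### 3.3 Constant Curvature Examples

*The Sphere.* Here the converse holds on a single manifold. Let $F$ be defined on the tuples of $\mathbf S^n$ that lie in an open hemisphere. Suppose it is continuous, $\mathrm O(n+1)$-equivariant and contractive, with $F(p,\dots,p)=p$.

Contraction puts $F(X)$ in every closed hemisphere containing $X$, and these hemispheres intersect in $\operatorname{conv}X$. By Proposition 2, indistinguishable tuples have equal pairwise distances, so they lie in one orbit. A compact set of inputs is a finite union of compact pieces, each consisting of tuples in one ball of radius less than $\pi/2$. Proposition 3 now shows that $F$ is a locally uniform limit of gated ManifoldNets.

*The Hyperbolic Plane.* Here a single manifold is not enough. Let $m$ be the midpoint of $X_1,X_2$, and let $D=d(X_1,X_2)$. For every $p$,
$$2\cosh(D/2)\cosh d(p,m)=\cosh d(p,X_1)+\cosh d(p,X_2).$$
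This gives $d(p,m)\le\max_id(p,X_i)-\log\cosh(D/2)$. Define
$$F(X_1,X_2,X_3)=\exp_m\Big(-\frac{\log\cosh(D/2)}{1+d(m,X_3)}\,\log_mX_3\Big).$$
Then $d(p,F(X))\le\max_id(p,X_i)$ for all $p$, and using this twice shows that $F$ is contractive. It is also continuous and commutes with all isometries. Yet its output lies outside every nondegenerate input triangle. So Theorem 1 does need the layer to be defined on other manifolds.

## 4 Discussion and Conclusion

Equivariance and contraction were offered in [1] as evidence that the wFM is a reasonable substitute for convolution. For layers defined on all analytic Hadamard manifolds, these two properties determine the architecture up to limits and one gate. A layer in this setting that is not such a limit must fail to be equivariant, or else be neither contractive nor uniformly continuous on every manifold. On compact symmetric spaces, equivariance, the product rule and a uniform Lipschitz bound leave only the reflection words.

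Three questions remain open here. The approximation proofs use compactness and give no bound on depth or width. The gated part of Theorem 1 uses analyticity to extend an isometry beyond the hull, and we do not know whether it holds on all smooth Hadamard manifolds. Finally, Theorem 3 does not classify global layers that couple the factors of a product.
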